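# From Partial Monitoring to Episodic MDPs: A Regret Classification with Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, the learner receives a signal in place of its loss, and every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$, or $T$. Monitored MDPs add states to this model, so that the actions taken to obtain feedback also determine where the learner goes. It has been open how to explore such MDPs efficiently and what regret they admit. We classify all finite episodic monitored MDPs, allowing noisy or untruthful monitors and adversarial losses. Although there are exponentially many policies, we attain the optimal rate in $T$, up to logarithmic factors, in polynomial time. The regret bound is polynomial in the size of the MDP and in two condition numbers of the monitor. The same rates are attainable, with larger polynomials and without computational efficiency, under unknown transitions. Finally, when one fixed game is played at each of $S$ states with horizon $H$, the minimax regret under the worst transition kernel is $0$, $\tilde\Theta(\sqrt{HST})$, $\tilde\Theta(HS^{1/3}T^{2/3})$, or $\Theta(HT)$. The boundaries between these cases differ from the classical ones: apple tasting, for example, moves from $\sqrt T$ to $T^{2/3}$.

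## 1 Introduction

Rewards in reinforcement learning often come from a supervisor or a sensor that is absent, costly, or inaccurate. Parisi et al. (2024a) introduced *monitored MDPs* to model this situation. A second Markov process, the monitor, decides what the learner sees of each reward, and the learner's actions influence both processes. They gave sufficient conditions for asymptotic convergence, and Parisi et al. (2024b) named efficient exploration as the most prominent open question about the model. The first finite-sample guarantee, due to Kazemipour et al. (2025), is a sample complexity of order $\varepsilon^{-3}$ for *truthful* monitors, which either show the reward or hide it.

Without states, the attainable regret is known. It is of order $\sqrt T$ when competing actions can be compared using feedback from near-optimal actions, and of order $T^{2/3}$ when the comparison requires a clearly suboptimal action (Bartók et al., 2014; Lattimore and Szepesvári, 2019a). One can treat every deterministic policy as an action, but the resulting game is exponentially large. This paper asks which monitored MDPs admit each rate, and whether that rate can be attained at a cost polynomial in the size of the MDP.

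**Table 1.** Results of this paper. The quantities $\Xi$ and $\Xi'$ are polynomials given in Section 4.2.

| Setting | Result | Regret |
|---|---|---|
| Known transitions, locally observable | Theorem 1 | $\tilde O(\sqrt{\Xi T})$, polynomial time |
| Known transitions, globally observable | Theorem 1 | $\tilde O((H\Xi)^{1/3}T^{2/3})$, polynomial time |
| Unknown transitions | Theorem 2 | the same bounds with $\Xi'$ in place of $\Xi$ |
| Easy, hard, hopeless | Theorem 3 | $\Omega(\sqrt T)$, $\Omega(T^{2/3})$, $\Omega(T)$ |
| One game at all states, worst kernel | Theorem 6 | $\tilde\Theta(\sqrt{HST})$, $\tilde\Theta(HS^{1/3}T^{2/3})$, $\Theta(HT)$ |

### 1.1 Contributions of this paper

Our starting point is the work of Tsuchiya, Ito, and Luo (2025) on MDPs with Borda preference feedback. Their loss estimates divide by visit probabilities that can be arbitrarily small. They cancel these probabilities by placing exploration constraints inside the decision set of the online learner. Their lower bound makes information expensive by sending informative actions to penalty states. We develop both ideas for arbitrary finite feedback.

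Our main result is a polynomial-time algorithm with regret $\tilde O(\sqrt T)$ for locally observable instances and $\tilde O(T^{2/3})$ for globally observable ones (Theorem 1). A fixed rate of uniform exploration is too costly for the first bound. We instead add convex constraints in every episode, which say that the part of a candidate's loss visible only from rarely visited pairs is proportionally small. A structural lemma shows that these constraints never remove the best policy. The same lemma handles unknown transitions (Theorem 2), and matching lower bounds complete the classification (Theorem 3).

We then determine how much harder a game becomes when its actions also control the state (Theorem 6). The $\sqrt T$ rate survives under every kernel exactly when each action reveals its own loss. The rate $HS^{1/3}T^{2/3}$ found by Tsuchiya et al. holds for every other game whose losses are identifiable, apart from games with zero regret.

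### 1.2 Related work

The papers on monitored MDPs cited above use discounting and stationary rewards, so their guarantees are not special cases of ours. They do not give regret bounds or separate the two learnable rates. Dann et al. (2020) study MDPs with side observations, in which the incurred reward is always seen.

Kirschner et al. (2023) classify stochastic linear partial monitoring, and Di Gennaro et al. (2025) treat the adversarial case. Their bounds involve alignment constants for which, to our knowledge, no polynomial estimate in MDPs was available. The adversarial algorithm also keeps a weight for every Pareto optimal action. Lin et al. (2014) handle exponentially many actions efficiently, with regret $\tilde O(T^{2/3})$ in the stochastic setting. Given this literature, the four exponents under known transitions are expected. Our contributions are the polynomial bounds, the efficient algorithm, the extension to unknown transitions, and the sharp worst-case dependence on $H$ and $S$.

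Several of our tools are borrowed. The exploration policy is the policy-cover inverse gap weighting of Foster et al. (2021). Following optimal decisions along a segment of outcome distributions is an argument of Lattimore and Szepesvári (2019b); we add a step that removes the dependence on the number of decisions encountered. Our forecast step is a form of exploration by optimization (Lattimore and Szepesvári, 2020), and continuous exponential weights on a shrinking region appear in Bubeck, Lee, and Eldan (2017). The proof of Theorem 2 uses the information-theoretic method of Russo and Van Roy (2016). See Liu, Wei, and Zimmert (2025) for a general treatment of fixed transitions with adversarial losses.

## 2 Preliminaries

**Notation.** We write $\Delta(\cdot)$ for the probability simplex, $\|\cdot\|$ for the Euclidean and operator norms, and $M^+$ for the pseudoinverse. For an orthogonal projection $\Pi$, let $\Pi^\perp=\mathrm{Id}-\Pi$.

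**Tabular MDPs.** There are $S$ states, arranged in layers $0,\dots,H$ with one initial and one terminal state, and $A\ge2$ actions. The kernel $P$ moves from each layer to the next. Let $X$ be the set of nonterminal state-action pairs and $n=|X|\le SA$.

**Occupancy measures.** The occupancy measure $q^\pi(x)$ is the probability that policy $\pi$ visits $x$. We write $q(B)=\sum_{x\in B}q(x)$. Occupancy measures form a polytope $\Omega$, defined by nonnegativity and flow conservation, and each of its points is realized by a Markov policy. For a face $F$ of $\Omega$, let $\operatorname{supp}F$ be the set of pairs visited by some $q\in F$. The face consists of all $q\in\Omega$ supported on this set.

## 3 Monitored MDPs and observability

**Monitored MDPs.** The set $X$ is partitioned into *sites*, and $e(x)$ is the site of $x$. Pairs in the same site share a hidden distribution over $Y$ outcomes. Each pair has a known loss vector $L_x\in[0,1]^Y$ and a known matrix $M_x$, whose $y$-th column is the distribution of a finite signal given outcome $y$. Let $\Lambda=\prod_e\Delta([Y])\subset\mathbb R^d$, with relative interior $\Lambda^\circ$, and let $m$ be the largest size of a site. Thus $d\le nY$ and $m\le n$.

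> **Protocol.** An adversary fixes $\lambda_1,\dots,\lambda_T\in\Lambda$. In episode $t$, the learner chooses and executes a Markov policy $\pi_t$. At each visited pair $x$, a fresh outcome $y\sim\lambda_{t,e(x)}$ is drawn. The learner incurs $L_x(y)$ and observes only the next state and a signal $\sigma_t(x)\sim M_x(\cdot,y)$.

This includes the episodic version of the model of Parisi et al. (2024a) with finitely many reward values and with known monitor function and monitor reward. States and actions are then joint states and actions of the environment and the monitor. A site collects the joint pairs with the same environment pair, and the outcome is the environment reward. We call an instance *state-wise* if the sites are the sets of pairs that share a state, as in Tsuchiya et al. (2025).

Define $f(q)\in\mathbb R^d$ by the blocks $f_e(q)=\sum_{x\in e}q(x)L_x$. The expected loss of $q$ is $\langle f(q),\lambda\rangle$, and

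$$\mathsf{Reg}_T=\max_{q\in\Omega}\sum_{t=1}^T\langle f(q^{\pi_t})-f(q),\lambda_t\rangle .$$

Let $F(\lambda)$ be the face of occupancy measures that are optimal for $\lambda$, and let $\mathrm{gap}_\lambda(q)\in[0,H]$ be the excess loss of $q$.

We call $q$ *Pareto optimal* if it is optimal on a nonempty relatively open subset of $\Lambda$. The optimality regions of the deterministic policies are closed and cover $\Lambda$, so those with nonempty relative interior already cover it. Hence every $F(\lambda)$ contains a Pareto optimal deterministic policy, and we take the comparator to be one.

**Observability.** For a subset $B$ of a site, let $E_B\subseteq\mathbb R^Y$ be the span of $\mathbf 1$ and the rows of $M_x$ for $x\in B$. These are the functions of the outcome whose means can be estimated from $B$. Let $\Pi_B$ be the orthogonal projection onto $E_B$.

An instance is *locally observable* if

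$$f_e(q)-f_e(q')\in E_{e\cap\operatorname{supp}F(\lambda)}\quad\text{for all }\lambda\in\Lambda^\circ,\ q,q'\in F(\lambda),\text{ and sites }e. \tag{1}$$

It is *globally observable* if (1) holds with $\operatorname{supp}\Omega$ in place of $\operatorname{supp}F(\lambda)$. We call the instance

- *trivial* if one policy is optimal for every $\lambda$;
- *easy* if it is locally observable and not trivial;
- *hard* if it is globally but not locally observable;
- *hopeless* if it is not globally observable.

**Condition numbers.** Let $M_B$ be the stack of the matrices $M_x$ for $x\in B$. Define $\kappa=\max\{1,\max_B\|M_B^+\|\}$, where $B$ ranges over nonempty subsets of sites. This number does not depend on $P$, and it equals one when each pair either shows the outcome or shows nothing.

The *balance* $\theta\in(0,1]$ is the largest number such that

$$\max_{q\in F}q(x)\ge\theta\max_{q\in F}q(e(x))\quad\text{for all faces }F\text{ and all }x\in\operatorname{supp}F. \tag{2}$$

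It accounts for monitor states that are reached only rarely, which necessarily slow learning. Deterministic transitions give $\theta\ge1/H$.

State-wise instances have $\theta=1$ for every kernel. Indeed, let $q,q'\in F$ with $q'(s,a)>0$. Follow $q$, but on reaching $s$ play $a$ and continue with $q'$. The resulting occupancy measure lies in $F$ and gives $(s,a)$ probability $q(s)$.

## 4 Exponential weights over restricted decision sets

### 4.1 Algorithm design under known transitions

The algorithm has a *local mode* and a *global mode*. It runs exponential weights over vectors $z\in\mathbb R^d$, which serve as candidates for $f(q^*)$, where $q^*$ is the comparator.

**Parameters.** Let $\|z\|_*=\sum_e\|z_e\|$ and $R=H\sqrt Y$, so that $\|f(q)\|_*\le R$. Set

$$c=\frac{\sqrt Y}{\theta},\qquad \Gamma=\frac{6\kappa^2Y^2H^2m}{\theta},\qquad \Xi=nd\,\Gamma .$$

Let $U=\sqrt{\Xi T}$ in local mode and $U=(H\Xi T^2)^{1/3}$ in global mode. If $U\ge HT$, every policy has regret at most $U$. Otherwise, set

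$$\gamma=\frac{nT}{U},\qquad\eta=\frac d{4U},\qquad\epsilon=\frac1{cnR(n+\gamma H)T}.$$

An upper bound on $\kappa$ and a lower bound on $\theta$ may be used throughout.

**Exploration.** Given a forecast $\nu\in\Lambda^\circ$, fix $q_\nu\in F(\nu)$ and let $z_\nu=f(q_\nu)$. For each $x$, let $q^x$ maximize $q(x)/(n+\gamma\,\mathrm{gap}_\nu(q))$ over $\Omega$. Let $\mu_\nu$ be the mixture that gives each $q^x$ weight $1/(n+\gamma\,\mathrm{gap}_\nu(q^x))$ and gives the remaining weight to $q_\nu$. By construction,

$$\mathrm{gap}_\nu(\mu_\nu)\le n/\gamma,\qquad q(x)\le\mu_\nu(x)\big(n+\gamma\,\mathrm{gap}_\nu(q)\big)\quad\text{for all }q,x. \tag{3}$$

**Outcome estimation.** For a list $x_1,\dots,x_k$ of pairs in one site, let $B_j=\{x_1,\dots,x_j\}$ and define

$$\mathcal R(r)=\sum_{j=1}^k(\Pi_{B_j}-\Pi_{B_{j-1}})\,M_{B_j}^+(r_{x_1},\dots,r_{x_j}). \tag{4}$$

This map reconstructs each direction from the shortest prefix of the list that reveals it.

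In each site, we list the pairs with $\mu_\nu(x)\ge\epsilon$ in decreasing order of $\mu_\nu(x)$. For a listed pair $x$, let $B(x)$ be the set of its predecessors. Let $\Pi_\nu$ be the block-diagonal projection whose block at each site corresponds to all its listed pairs. After executing $\mu_\nu$, we obtain $\hat\xi_t\in\mathbb R^d$ by applying (4) in each site to

$$r_x=\frac{\mathbb I_t(x)}{\mu_\nu(x)}\big(\mathbf e_{\sigma_t(x)}-M_x\nu_{e(x)}\big). \tag{5}$$

Here $\mathbb I_t(x)$ indicates a visit to $x$, and $\mathbf e_\sigma$ is a standard basis vector.

**Restricting the decision set.** Let $W_\nu(z)=n+2+\gamma\langle z-z_\nu,\nu\rangle$ in local mode and $W_\nu(z)=n+2+\gamma H$ in global mode. Let $C_\nu$ be the set of $z$ satisfying $\|z\|_*\le2R$, $-\epsilon\le\langle z-z_\nu,\nu\rangle\le2H$, and

$$\big\|\Pi_{B(x)}^\perp(z-z_\nu)_{e(x)}\big\|\le c\,\mu_\nu(x)\,W_\nu(z)\quad\text{for every listed }x. \tag{6}$$

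This set is convex. The factor $\mu_\nu(x)$ in (6) will cancel the denominator in (5).

**Choosing the forecast.** Let $u\in\Lambda$ be uniform in every block, let $\Lambda_\epsilon=(1-\epsilon)\Lambda+\epsilon u$, and let $N=\lceil2n/\epsilon^2\rceil$. The forecast is chosen by gradient steps along

$$b(\nu,z)=f(\mu_\nu)-z_\nu-\mathbb 1[z\in C_\nu]\,\Pi_\nu(z-z_\nu).$$

> **Algorithm 1.** Set $\mathcal K_1=\{z:\|z\|_*\le2R\}$. For $t=1,\dots,T$:
>
> 1. Let $p_t$ be the density on $\mathcal K_t$ proportional to $\exp(-\eta\sum_{\tau<t}g_\tau(z))$.
> 2. Set $\nu^1=u$. For $i=1,\dots,N$, draw $z^i\sim p_t$ and let $\nu^{i+1}$ be the Euclidean projection of $\nu^i+\frac{\sqrt{2n/N}}{5R}\,b(\nu^i,z^i)$ onto $\Lambda_\epsilon$.
> 3. Draw $\nu_t$ uniformly from $\nu^1,\dots,\nu^N$, execute $\mu_{\nu_t}$, and compute $\hat\xi_t$.
> 4. Set $g_t(z)=\langle z-z_{\nu_t},\nu_t+\hat\xi_t\rangle$ and $\mathcal K_{t+1}=\mathcal K_t\cap C_{\nu_t}$.

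### 4.2 Regret upper bounds

The following theorem is proved in Appendix B.

**Theorem 1.** *Let $\Xi=6\kappa^2Y^2H^2mnd/\theta$. In local mode on a locally observable instance, Algorithm 1 satisfies $\mathbb E[\mathsf{Reg}_T]=\tilde O(\sqrt{\Xi T})$. In global mode on a globally observable instance, it satisfies $\mathbb E[\mathsf{Reg}_T]=\tilde O((H\Xi)^{1/3}T^{2/3})$. It can be implemented with a number of arithmetic operations polynomial in $S$, $A$, $Y$, $T$, and the number of signals.*

For state-wise instances, the first bound is $\tilde O(\kappa Y^{3/2}HSA\sqrt T)$. It involves no transition probabilities and no gaps between policies.

**Technical and proof overview.** The main task is to show that $f(q^*)$ satisfies (6). We move from $\nu$ to a distribution for which $q^*$ is optimal and follow the optimal policies along the way. Condition (1) controls each change of policy, but we have no polynomial bound on the number of changes and so cannot add their contributions. Instead, we work modulo $E_B$. There, $f_e$ can change only when a pair outside $B$ is used by an optimal policy, and (2) then bounds $f_e$ itself. Only the first and last changes therefore matter (Lemma 7).

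**Unknown transitions.** Fix the layers, sites, losses, and signal matrices. Suppose that the learner knows only that $P$ belongs to a given family $\mathcal P$. The following theorem is proved in Appendix C.

**Theorem 2.** *Suppose that every kernel in $\mathcal P$ has balance at least $\theta$, and let $\Xi'=9\kappa^2Y^2H^4n^4S/\theta^2$. If all kernels in $\mathcal P$ give locally observable instances, one algorithm has expected regret $\tilde O(\sqrt{\Xi'T})$ on all of them. If all give globally observable instances, one algorithm has expected regret $\tilde O((H\Xi')^{1/3}T^{2/3})$ on all of them.*

The family is arbitrary. For state-wise instances, it may be the set of all locally observable kernels or of all globally observable kernels.

## 5 Regret lower bounds

The results of this section are proved in Appendix D.

**Theorem 3.** *Under known transitions, the minimax regret is $\Omega(\sqrt T)$ for every easy instance, $\Omega(T^{2/3})$ for every hard instance, and $\Omega(T)$ for every hopeless instance, with constants depending on the instance.*

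Together with Theorem 1, this gives the classification

$$\text{minimax regret}=\begin{cases}0&\text{if trivial},\\ \tilde\Theta(\sqrt T)&\text{if easy},\\ \tilde\Theta(T^{2/3})&\text{if hard},\\ \Theta(T)&\text{if hopeless}.\end{cases}$$

Under unknown transitions, consider a family whose balance is bounded below and which has a nontrivial member. By Theorems 2 and 3, its minimax exponent is that of its hardest member.

Algorithm 1 takes its mode as an input. The appropriate mode is hard to compute in general.

**Proposition 4.** *It is NP-hard to distinguish trivial instances from hard ones, even with deterministic transitions, $A=3$, and $Y=2$.*

## 6 The cost of action-dependent transitions

We now consider state-wise instances with the same game $G=(L_a,M_a)_{a\in[A]}$ at every state and known transitions. Constants in this section may depend on $G$. The proofs are in Appendix E.

**Proposition 5.** *Every such instance that is globally observable has minimax regret $\tilde O(HS^{1/3}T^{2/3})$. If $L_a\in E_{\{a\}}$ for all $a$, the minimax regret is $\tilde O(\sqrt{HST})$.*

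Let $\phi(p)=\min_a\langle L_a,p\rangle$ for $p\in\Delta([Y])$. If $\phi$ is constant, an action that is optimal at an interior point has constant loss and is always optimal. The regret is then zero for every kernel.

**Theorem 6.** *Suppose that $\phi$ is not constant. There is $H_0$, depending only on $G$, such that for $H\ge H_0$, $S\ge3H$, and $T\ge S$, the supremum of the minimax regret over layered MDPs with $S$ states and horizon $H$ is*

1. *$\tilde\Theta(\sqrt{HST})$ if $L_a\in E_{\{a\}}$ for all $a$;*
2. *$\tilde\Theta(HS^{1/3}T^{2/3})$ if the first condition fails but $L_a\in E_{[A]}$ for all $a$;*
3. *$\Theta(HT)$ otherwise.*

In apple tasting, one action has a nonconstant loss and gives no feedback, while the other reveals the outcome. This game is easy without states, but it falls in the second case.

**Proof overview.** We use the penalty states of Tsuchiya et al. (2025), together with a two-step gadget whose routes play the same two actions in opposite orders. The routes tie even if one action dominates the other in $G$. Breaking the tie requires learning the loss of one specified action at one state, where every other action leads to the penalty states.

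## 7 Conclusion and future work

We classified the minimax regret of finite episodic monitored MDPs and attained each rate with polynomial bounds. Several questions remain. The polynomials in Theorems 1 and 2 are not claimed to be optimal, and Theorem 2 does not provide an efficient algorithm. Our results also do not cover unknown monitor functions or interaction without resets.

## A Structural lemmas

Throughout this appendix, let $\nu\in\Lambda^\circ$, let $\bar q\in F(\nu)$, let $q^*$ be Pareto optimal, and put $v=f(q^*)-f(\bar q)$. Under local observability, set

$$\mathcal N=\{q\in\Omega:\mathrm{gap}_\nu(q)\le\mathrm{gap}_\nu(q^*)\}.$$

Under global observability, set $\mathcal N=\Omega$. In both cases, let $w(x)=\max_{q\in\mathcal N}q(x)$.

**Lemma 7.** *For every site $e$ and every $B\subseteq e$,*

$$\|\Pi_B^\perp v_e\|\le\frac{\sqrt Y}{\theta}\max_{x\in e\setminus B}w(x),$$

*where an empty maximum is zero.*

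*Proof.* Choose $\lambda\in\Lambda^\circ$ such that $q^*$ is optimal in a neighborhood of $\lambda$, and let $\lambda^\tau=(1-\tau)\nu+\tau\lambda$. The optimal loss is piecewise affine in $\tau$. Hence there are $0=\tau_1<\dots<\tau_k<\tau_{k+1}=1$ and $q_1,\dots,q_k$ such that $q_j$ is optimal on $[\tau_j,\tau_{j+1}]$ and $q_k=q^*$. With $q_0=\bar q$, both $q_{j-1}$ and $q_j$ lie in $F(\lambda^{\tau_j})$.

In the local case, let $F_j=F(\lambda^{\tau_j})$. Every $q\in F_j$ satisfies

$$(1-\tau_j)\langle f(q)-f(q^*),\nu\rangle\le\tau_j\langle f(q^*)-f(q),\lambda\rangle\le0,$$

by the optimality of $q$ at $\lambda^{\tau_j}$ and of $q^*$ at $\lambda$. Since $\tau_j<1$, we obtain $F_j\subseteq\mathcal N$. In the global case, let $F_j=\Omega=\mathcal N$.

Call $j$ *active* if $\Pi_B^\perp f_e(q_{j-1})\ne\Pi_B^\perp f_e(q_j)$. If no index is active, then $\Pi_B^\perp v_e=0$. For an active $j$, observability implies that $\operatorname{supp}F_j$ contains some $x\in e\setminus B$. By (2),

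$$\max\{q_{j-1}(e),q_j(e)\}\le\frac1\theta\max_{q\in F_j}q(x)\le r,\qquad r=\frac1\theta\max_{x'\in e\setminus B}w(x').$$

Let $i$ and $j$ be the first and last active indices. Then $\Pi_B^\perp v_e=\Pi_B^\perp(f_e(q_j)-f_e(q_{i-1}))$. Both $f_e(q_j)$ and $f_e(q_{i-1})$ lie in $[0,r]^Y$, so their difference has norm at most $r\sqrt Y$. ∎

**Lemma 8.** *The map (4) has the following properties.*

*(i) If $r_x=M_x\xi$ for all listed $x$ and $\langle\mathbf 1,\xi\rangle=0$, then $\mathcal R(r)=\Pi_{B_k}\xi$.*

*(ii) For all $y\in\mathbb R^Y$ and all $r$,*

$$|\langle y,\mathcal R(r)\rangle|\le\kappa\sqrt Y\sum_{i=1}^k\|\Pi_{B_{i-1}}^\perp y\|\,\|r_{x_i}\|.$$

*Proof.* Let $D_j=\Pi_{B_j}-\Pi_{B_{j-1}}$. The rows of each $M_x$ sum to $\mathbf 1^\top$, so $M_{B_j}^+M_{B_j}=\Pi_{B_j}$. Under the assumptions of (i), this gives $\mathcal R(r)=\sum_jD_j\xi=\Pi_{B_k}\xi$.

For (ii), the definition of $\kappa$ gives

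$$|\langle y,\mathcal R(r)\rangle|\le\kappa\sum_j\|D_jy\|\sum_{i\le j}\|r_{x_i}\|=\kappa\sum_i\|r_{x_i}\|\sum_{j\ge i}\|D_jy\|.$$

The vectors $D_jy$ for $j\ge i$ are orthogonal components of $\Pi_{B_{i-1}}^\perp y$, and at most $Y$ of them are nonzero. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 9.** *For every $\lambda\in\Lambda$, there is $q\in\mathcal N$ such that*

$$|\langle v,\lambda-\nu\rangle|\le\frac{\kappa Yn}{\theta}\sum_xq(x)\,\|M_x(\lambda-\nu)_{e(x)}\|.$$

*Proof.* List all pairs of each site in decreasing order of $w$. Lemma 7 with $B=e$ gives $v_e\in E_e$. Applying both parts of Lemma 8 and then Lemma 7, we obtain

$$|\langle v,\lambda-\nu\rangle|\le\frac{\kappa Y}\theta\sum_xw(x)\|M_x(\lambda-\nu)_{e(x)}\|.$$

Choose the pair $x$ with the largest summand and a $q\in\mathcal N$ that attains $w(x)$. ∎

## B Known transitions (Proof of Theorem 1)

We may assume $U<HT$, so that $n<\gamma H$. Let $W_0=n+2$ in local mode and $W_0=n+2+\gamma H$ in global mode. Substituting the parameters, with $W_0\le3n$ and $W_0\le4\gamma H$ respectively, gives $\eta\Gamma W_0\le U/T\le H$. In local mode we also have $\eta\Gamma\gamma=1/4$. Since $W_0\ge3$ and $\Gamma\ge6H^2$, both modes satisfy

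$$\eta\le\frac1{18H},\qquad\eta\Gamma W_\nu(z)\le\frac UT+\frac{|\langle z-z_\nu,\nu\rangle|}4. \tag{7}$$

Let $z^*=f(q^*)$ for a Pareto optimal comparator $q^*$. We use $|\langle z,\lambda\rangle|\le\|z\|_*$ and $|\langle z,\lambda-\lambda'\rangle|\le\sqrt2\|z\|_*$ for $\lambda,\lambda'\in\Lambda$.

### B.1 The comparator remains feasible

**Lemma 10.** *For every $\nu\in\Lambda^\circ$, the set $C_\nu$ contains $\{z:\|z-z^*\|_*\le\epsilon\}$. Moreover, $\|\Pi_\nu^\perp(z^*-z_\nu)\|_*\le1/T$.*

*Proof.* Let $\|z-z^*\|_*\le\epsilon$. The first two constraints defining $C_\nu$ follow from $\|z^*\|_*\le R$ and $\mathrm{gap}_\nu(q^*)\in[0,H]$.

By (3), we have $w(x)\le\mu_\nu(x)(W_\nu(z^*)-2)$ in both modes. A listed pair $x$ maximizes $\mu_\nu$ over $e(x)\setminus B(x)$. Therefore,

$$\|\Pi_{B(x)}^\perp(z-z_\nu)_{e(x)}\|\le c\mu_\nu(x)(W_\nu(z^*)-2)+\epsilon\le c\mu_\nu(x)W_\nu(z),$$

where the first inequality follows from Lemma 7, and the second from $\epsilon\le c\mu_\nu(x)$ and $|W_\nu(z)-W_\nu(z^*)|\le\gamma\epsilon\le1$.

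For the last claim, apply Lemma 7 to the set of listed pairs in each site. Unlisted pairs have $\mu_\nu(x)<\epsilon$, so the norm is at most $nc\epsilon(n+\gamma H)\le1/T$. ∎

### B.2 Moments of the estimates

Let $\mathbb E_t$ denote expectation given the past and the forecast $\nu_t$.

**Lemma 11.** *Write $\nu=\nu_t$. Then $\mathbb E_t[\hat\xi_t]=\Pi_\nu(\lambda_t-\nu)$, and every $z\in C_\nu$ satisfies*

$$\frac1\eta\mathbb E_t\big[\mathrm e^{-\eta g_t(z)}-1\big]\le\frac{2U}T+2\epsilon-\langle\Pi_\nu(z-z_\nu),\lambda_t-\nu\rangle .$$

*Proof.* The vector in (5) has mean $M_x(\lambda_t-\nu)_{e(x)}$, so Lemma 8(i) gives the first claim.

Write $g_t(z)=D+\zeta$, where $D=\langle z-z_\nu,\nu\rangle$ and $\zeta=\langle z-z_\nu,\hat\xi_t\rangle$. Let $a_x$ denote the left-hand side of (6). Two probability vectors are at distance at most $\sqrt2$, so Lemma 8(ii) gives

$$|\zeta|\le\kappa\sqrt{2Y}\sum_{x\text{ listed}}\frac{\mathbb I_t(x)\,a_x}{\mu_\nu(x)}.$$

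At most $H$ pairs are visited, and $\sum_xa_x\le m\|z-z_\nu\|_*\le3mR$. Using (6), we obtain

$$|\zeta|\le\frac{\sqrt2\,\kappa YH}{\theta}W_\nu(z)\le\frac{\Gamma W_\nu(z)}{4H},\qquad\mathbb E_t|\zeta|\le3\sqrt2\,\kappa YHm .$$

Multiplying the first bound on $|\zeta|$ by the bound on its mean gives $\mathbb E_t[\zeta^2]\le\Gamma W_\nu(z)$.

By (7) and $|D|\le2H$, we have $\eta|D|\le1/9$ and $\eta|\zeta|\le3/8$. Moreover,

$$\eta\,\mathbb E_t[g_t(z)^2]\le2\eta D^2+2\eta\Gamma W_\nu(z)\le|D|+2U/T.$$

The claim follows from $\mathrm e^{-y}-1\le-y+y^2$ for $|y|\le1$ and from $|D|-D\le2\epsilon$. ∎

### B.3 Regret bound and running time

**Forecast error.** Let $\bar b_t(\nu)=\mathbb E_{z\sim p_t}[b(\nu,z)]$. We have $\|b\|\le\|b\|_*\le5R$, and $\Lambda_\epsilon$ has diameter at most $\sqrt{2n}$. The regret bound for projected gradient ascent (Zinkevich, 2003) gives

$$\frac1N\sum_{i=1}^N\langle b(\nu^i,z^i),\lambda'-\nu^i\rangle\le5R\sqrt{2n/N}\le5R\epsilon\quad\text{for all }\lambda'\in\Lambda_\epsilon.$$

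Take $\lambda'=(1-\epsilon)\lambda_t+\epsilon u$. Given the past, $z^i$ is independent of $\nu^i$, and hence

$$\mathbb E\langle\bar b_t(\nu_t),\lambda_t-\nu_t\rangle\le5(1+\sqrt2)R\epsilon\le13/T. \tag{8}$$

**Potential.** Let $Z_t=\int_{\mathcal K_t}\exp(-\eta\sum_{\tau<t}g_\tau(z))\,dz$. Since $\log y\le y-1$,

$$\log\frac{Z_{t+1}}{Z_t}\le\mathbb E_{z\sim p_t}\Big[\mathbb 1[z\in C_{\nu_t}]\big(\mathrm e^{-\eta g_t(z)}-1\big)\Big].$$

By (3), we also have $\langle f(\mu_{\nu_t})-z_{\nu_t},\nu_t\rangle\le U/T$. Combining these inequalities with Lemma 11 and (8) gives

$$\mathbb E\Big[\langle f(\mu_{\nu_t})-z_{\nu_t},\lambda_t\rangle+\frac1\eta\log\frac{Z_{t+1}}{Z_t}\Big]\le\frac{3U}T+2\epsilon+\mathbb E\langle\bar b_t(\nu_t),\lambda_t-\nu_t\rangle\le\frac{3U+15}T. \tag{9}$$

By Lemma 10, $\mathcal K_{T+1}$ contains the $\|\cdot\|_*$-ball of radius $\epsilon$ around $z^*$. Since each $g_t$ is affine, Jensen's inequality on this ball gives

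$$\log\frac{Z_{T+1}}{Z_1}\ge-d\log\frac{2R}\epsilon-\eta\sum_tg_t(z^*).$$

Lemmas 10 and 11 also give $\mathbb E_t[g_t(z^*)]\le\langle z^*-z_{\nu_t},\lambda_t\rangle+\sqrt2/T$. Summing (9), we conclude that

$$\mathbb E[\mathsf{Reg}_T]\le4U\log(2R/\epsilon)+3U+17 .$$

**Running time.** The assumption $U<HT$ implies $\Xi<H^2T$. Hence $\kappa$, $1/\theta$, $1/\epsilon$, $N$, and $\|\hat\xi_t\|$ are polynomially bounded. Each $q^x$ solves a linear-fractional program, which reduces to a linear program.

It remains to sample from $p_t$. Consider a density proportional to $\mathrm e^{-\langle y,z\rangle}$ on a convex body with a membership oracle, which contains a given ball of radius $r$ and lies in a ball of radius $r'$. It can be sampled within total variation $\delta$ in time polynomial in $d$, $r'/r$, $r'\|y\|$, and $1/\delta$ (Lovász and Vempala, 2006).

The proof of Lemma 10 applies to every Pareto optimal $q$, so $\mathcal K_t$ contains the Euclidean ball of radius $\epsilon/\sqrt n$ around $f(q)$. A deterministic policy that is optimal for a uniformly random $\lambda$ provides such a $q$ almost surely. Taking $\delta=1/(NHT^2)$ and coupling the $NT$ samples with exact ones increases the expected regret by at most one. ∎

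## C Unknown transitions (Proof of Theorem 2)

Let $K=3H\kappa Yn/\theta$, so that $\Xi'=K^2H^2n^2S$. Define $U$ as in Section 4.1 with $\Xi'$ in place of $\Xi$. We may assume $U<HT$, and we set $\gamma=nT/U$.

### C.1 Reduction to a Bayesian problem

The expected regret of a fixed algorithm is continuous in $(\lambda_t)$, so it suffices to consider sequences in $\Lambda^\circ$. Every algorithm is a mixture of the finitely many deterministic strategies that select deterministic policies. By the minimax theorem for a bounded game with one finite strategy set, it suffices to bound the Bayesian regret for each finitely supported prior on $(P,\lambda_1,\dots,\lambda_T)$.

Fix such a prior. Let $\pi^*$ be a best policy in hindsight that is deterministic and Pareto optimal under $P$. In this appendix, $\mathbb E_t$ is the posterior expectation before episode $t$.

In episode $t$, let $\nu=\mathbb E_t[\lambda_t]$. Let $\hat P$ be the add-one estimate of the kernel, so that $\hat P(s'\mid x)$ is proportional to one plus the number of observed transitions from $x$ to $s'$, for $s'$ in the next layer. The learner computes the measure $\mu=\mu_\nu$ of (3) for the kernel $\hat P$ and executes its Markov policy $\pi_t$.

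### C.2 Regret in one episode

For a kernel $Q$, write $q_Q^\pi$ for the occupancy measure and $V_Q^\pi(\lambda)=\langle f(q_Q^\pi),\lambda\rangle$. Let $\pi_Q$ minimize $V_Q^\pi(\nu)$, and let $\mathrm{gap}_Q(\pi)=V_Q^\pi(\nu)-V_Q^{\pi_Q}(\nu)$.

Let $\lambda^*=\mathbb E_t[\lambda_t\mid\pi^*]$, and let $P'$ be an independent draw from the posterior of $P$. Define

$$\delta(x)=\|P(\cdot|x)-\hat P(\cdot|x)\|_1+\|P'(\cdot|x)-\hat P(\cdot|x)\|_1+\|M_x(\lambda^*-\nu)_{e(x)}\|,$$

$$\mathrm{err}(\pi)=K\sum_xq_{\hat P}^\pi(x)\delta(x),\qquad\mathcal E_t=\sum_x\mu(x)\delta(x)^2 .$$

The simulation lemma states that, for $\ell\in[0,1]^X$,

$$|\langle q_Q^\pi-q_{\hat P}^\pi,\ell\rangle|\le H\sum_xq^\pi_{\hat P}(x)\|Q(\cdot|x)-\hat P(\cdot|x)\|_1.$$

We apply it to the losses and to $\ell(x)=\|M_x(\lambda^*-\nu)_{e(x)}\|/\sqrt2$. For $Q\in\{P,P'\}$ and all $\lambda\in\Lambda$, this gives

$$|V_Q^\pi(\lambda)-V_{\hat P}^\pi(\lambda)|\le\mathrm{err}(\pi),\qquad\frac{\kappa Yn}\theta\sum_xq_Q^\pi(x)\|M_x(\lambda^*-\nu)_{e(x)}\|\le\mathrm{err}(\pi). \tag{10}$$

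By the Cauchy–Schwarz inequality and (3),

$$\mathrm{err}(\pi)\le K\sqrt{H\big(n+\gamma\,\mathrm{gap}_{\hat P}(\pi)\big)\mathcal E_t}.$$

In the global case, set $\beta=K\sqrt{H(n+\gamma H)\mathcal E_t}$, so that $\mathrm{err}(\pi)\le\beta$. In the local case, set $\beta=n/\gamma+K^2H\gamma\mathcal E_t$ and use $\sqrt{ab}\le a/(4\gamma)+\gamma b$. In both cases,

$$\mathrm{err}(\pi)\le\tfrac14\mathrm{gap}_{\hat P}(\pi)+\beta. \tag{11}$$

**Lemma 12.** *For $Q\in\{P,P'\}$, we have $\mathrm{err}(\pi_Q)\le2\beta$. Every $\pi$ that is Pareto optimal under $Q$ satisfies*

$$V_Q^\pi(\lambda^*)-2\,\mathrm{err}(\pi)\ge V_Q^{\pi_Q}(\lambda^*)-6\beta .$$

*Proof.* Comparing any policy $\pi$ with $\pi_{\hat P}$ and using (10) and (11) gives $\mathrm{gap}_{\hat P}(\pi)\le\mathrm{gap}_Q(\pi)+\mathrm{err}(\pi)+\beta$. Substituting this into (11) yields

$$\mathrm{err}(\pi)\le\tfrac13\mathrm{gap}_Q(\pi)+2\beta, \tag{12}$$

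which proves the first claim.

Now let $\pi$ be Pareto optimal under $Q$. By Lemma 9 for the kernel $Q$ and by (10), there is a policy $\pi'$ such that

$$V_Q^\pi(\lambda^*)-V_Q^{\pi_Q}(\lambda^*)\ge\mathrm{gap}_Q(\pi)-\mathrm{err}(\pi').$$

In the local case, $\mathrm{gap}_Q(\pi')\le\mathrm{gap}_Q(\pi)$, so (12) gives $\mathrm{err}(\pi')+2\,\mathrm{err}(\pi)\le\mathrm{gap}_Q(\pi)+6\beta$. In the global case, this sum is at most $3\beta$. ∎

We apply the lemma under both kernels:

$$\begin{aligned}
V_{\hat P}^{\pi^*}(\lambda^*)-\mathrm{err}(\pi^*)
&\ge V_P^{\pi_P}(\lambda^*)-6\beta\\
&\ge\min_\pi V_{P'}^\pi(\lambda^*)-10\beta\\
&\ge V_{P'}^{\pi_{P'}}(\lambda^*)-16\beta\\
&\ge V_{\hat P}^{\pi_{P'}}(\lambda^*)-18\beta .
\end{aligned}$$

The first inequality follows from (10) and Lemma 12. The second uses (10) twice with $\mathrm{err}(\pi_P)\le2\beta$. The third applies Lemma 12 to a Pareto optimal minimizer, and the last uses (10) with $\mathrm{err}(\pi_{P'})\le2\beta$.

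By (10) and the definition of $\lambda^*$, the left-hand side has mean at most $\mathbb E_t[V_P^{\pi^*}(\lambda_t)]$. Since $P'$ is independent of $\lambda^*$, the last line has mean at least $\min_\pi V_{\hat P}^\pi(\nu)-18\,\mathbb E_t[\beta]$.

For the learner, (3), (10), and (11) give

$$\mathbb E_t[V_P^{\pi_t}(\lambda_t)]\le\min_\pi V_{\hat P}^\pi(\nu)+2n/\gamma+\mathbb E_t[\beta].$$

Hence

$$\mathbb E_t\big[V_P^{\pi_t}(\lambda_t)-V_P^{\pi^*}(\lambda_t)\big]\le2n/\gamma+19\,\mathbb E_t[\beta]. \tag{13}$$

### C.3 Total estimation error

Let $\mathcal I_t$ be the posterior mutual information between $\pi^*$ and the observations of episode $t$. Let $\mathcal D_t$ be the posterior mean of the KL divergence between the state-action trajectory laws of $\pi_t$ under $P$ and under $\hat P$, in this order. Then

$$\sum_t\mathbb E[\mathcal I_t]\le S\log A,\qquad\sum_t\mathbb E[\mathcal D_t]\le nS\log(T+1). \tag{14}$$

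The first bound is the chain rule for mutual information. For the second, each pair is visited at most once per episode. On any $j$ observations from an alphabet of size $k$, the likelihood ratio of a fixed distribution to the add-one rule is at most $\binom{j+k-1}{k-1}\le(j+1)^{k-1}$.

Let $\mathsf h^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. It is jointly convex, its square root is a metric, and $\|p-p'\|_1^2/4\le\mathsf h^2(p,p')\le\mathrm{KL}(p\|p')$. Fix a layer, and restrict $\mu$ and $q=q_P^{\pi_t}$ to it.

For the transition error, the triangle inequality gives

$$\sum_x\mu(x)\|P(\cdot|x)-\hat P(\cdot|x)\|_1^2\le4\mathsf h^2(\mu\otimes P,\mu\otimes\hat P)\le8\mathsf h^2(\mu,q)+8\mathsf h^2(q\otimes P,\mu\otimes\hat P).$$

By data processing, its posterior mean is at most $16\mathcal D_t$. The same holds for $P'$.

For the signal error, let $\mathbb P^*$ and $\mathbb P$ be the posterior laws of the pair and its signal at this layer, with and without conditioning on $\pi^*$. They are the corresponding conditional means of $q(x)(M_x\lambda_{t,e(x)})(\sigma)$. Define $\mathbb Q^*$ and $\mathbb Q$ by replacing $q$ with $\mu$. Then

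$$\sum_x\mu(x)\|M_x(\lambda^*-\nu)_{e(x)}\|^2\le4\mathsf h^2(\mathbb Q^*,\mathbb Q)\le12\big(\mathsf h^2(\mathbb Q^*,\mathbb P^*)+\mathsf h^2(\mathbb P^*,\mathbb P)+\mathsf h^2(\mathbb P,\mathbb Q)\big).$$

By joint convexity, the first and third distances each have mean at most $\mathbb E_t[\mathsf h^2(\mu,q)]\le\mathcal D_t$. The second has mean at most $\mathcal I_t$.

Summing over layers and using (14), we obtain $\sum_t\mathbb E[\mathcal E_t]=O(HnS\log(T+1))$. In the local case, the sum of (13) over episodes is therefore

$$O\big(U+\Xi'T\log(T+1)/U\big)=\tilde O(U).$$

In the global case, the Cauchy–Schwarz inequality and $n\le\gamma H$ bound it by

$$O\big(U+\sqrt{H\Xi'T^2\log(T+1)/U}\big)=\tilde O(U).\qquad∎$$

## D Proofs of the lower bounds

We first note that an instance is trivial exactly when (1) holds with $E_\emptyset$, the constant vectors, on the right-hand side.

Suppose that this condition holds, and let $q$ be optimal at some point of $\Lambda^\circ$. Near any $\lambda\in\Lambda^\circ$ at which $q$ is optimal, some vertex of $F(\lambda)$ is optimal. By the condition, that vertex has the same loss as $q$ on all of $\Lambda$. The optimality region of $q$ is thus open and closed in $\Lambda^\circ$, so $q$ is always optimal.

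Conversely, in a trivial instance the gap of every policy is affine and nonnegative on $\Lambda$. If it vanishes at an interior point, it vanishes everywhere, which gives the condition.

### D.1 Proof of Theorem 3

In each case there are $\lambda\in\Lambda^\circ$, $q,q'\in F(\lambda)$, and a site $e$ such that $f_e(q)-f_e(q')\notin E_{e\cap B}$. Here $B=\emptyset$ for easy instances, $B=\operatorname{supp}F(\lambda)$ for hard ones, and $B=\operatorname{supp}\Omega$ for hopeless ones.

Let $\xi_e=\Pi_{e\cap B}^\perp(f_e(q)-f_e(q'))$, and let the other blocks of $\xi$ be zero. Then $\langle\mathbf 1,\xi_e\rangle=0$, $M_x\xi_{e(x)}=0$ for $x\in B$, and $g=\langle f(q)-f(q'),\xi\rangle>0$.

For small $\varepsilon>0$, consider the constant sequences $\lambda^\pm=\lambda\pm\varepsilon\xi$. Let $\mathbb P_\pm$ and $R_\pm$ be the laws of the interaction and the expected regrets. Comparing with $q'$ under $\lambda^+$ and with $q$ under $\lambda^-$ gives $\mathrm{gap}_{\lambda^+}(p)+\mathrm{gap}_{\lambda^-}(p)\ge\varepsilon g$ for every $p\in\Omega$. The Bretagnolle–Huber inequality, applied to the event that the cumulative gap under $\lambda^+$ is at least $\varepsilon gT/2$, gives

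$$R_++R_-\ge\frac{\varepsilon gT}4\exp\big(-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\big).$$

Since $\lambda$ is interior, the chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\varepsilon^2\,\mathbb E_+\sum_tq^{\pi_t}(X\setminus B)$ for a constant $C$.

For an easy instance, the divergence is at most $C\varepsilon^2HT$, and we take $\varepsilon\asymp T^{-1/2}$. For a hopeless instance it is zero, and we take $\varepsilon$ constant.

For a hard instance, there is $C'$ such that $p(X\setminus B)\le C'\mathrm{gap}_{\lambda^+}(p)$ for all $p\in\Omega$ and all small $\varepsilon$. It suffices to check this at the vertices. The left-hand side vanishes at vertices of $F(\lambda)$, and the gaps of the other vertices are bounded away from zero. The divergence is therefore at most $CC'\varepsilon^2R_+$. With $\varepsilon\asymp T^{-1/3}$, either $R_+\ge T^{2/3}$, or the divergence is bounded and $R_++R_-=\Omega(T^{2/3})$. ∎

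### D.2 Proof of Proposition 4

Take a 3-CNF formula, padded to have $k\ge2$ clauses and $k$ variables. Each variable is a site whose outcome is its truth value. The initial state has zero loss, and its three actions lead to three disjoint paths of $k$ states.

- On the first path, the actions at the $j$-th state are the literals of clause $j$. Each belongs to the site of its variable and has loss one if it is false and zero otherwise.
- On the second path, every pair has loss $1/(2k)$.
- On the third path, every pair has loss one. The pairs at the $j$-th state belong to the site of variable $j$ and reveal its outcome.

All other pairs form their own sites, and only the third path gives feedback. The instance is globally observable.

The optimal loss on the first path is concave in $\lambda$, so its minimum is the least number of clauses violated by an assignment. If the formula is unsatisfiable, the second path is always optimal and the instance is trivial.

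Otherwise, the first path is strictly best at a satisfying assignment, and the second is strictly best at the uniform distribution. The instance is then nontrivial. Since the third path is never optimal, the right-hand side of (1) is always $E_\emptyset$. By the observation at the start of this appendix, the instance is hard. ∎

## E Proofs for state-wise games

### E.1 Proof of Proposition 5

We use the following bound for follow-the-regularized-leader (FTRL) with negative entropy (Tsuchiya et al., 2025, Appendix B.2). On a nonempty compact convex subset of $\Omega$, with nonnegative estimates $\hat\ell_t$, its iterates $q_t$ satisfy, for every feasible $q$,

$$\sum_t\langle q_t-q,\hat\ell_t\rangle\le\frac{H\log(SA)}\eta+\frac\eta2\sum_{t,x}q_t(x)\hat\ell_t(x)^2. \tag{15}$$

We delete unreachable states. Adding a common constant to all losses does not change the regret.

**Globally observable instances.** Let $\Pi=\Pi_{[A]}$ and $q^\circ\in F(u)$. For $\rho\in(0,1]$, run FTRL over

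$$\Big\{q\in\Omega:\ q(s,a)\ge\frac{\rho\,q(s)}A\ \text{for all }(s,a),\quad\sum_s\|\Pi^\perp f_s(q-q^\circ)\|\le2\rho H^2\sqrt Y\Big\}.$$

The first constraint is that of Tsuchiya et al. The second controls the part of the loss that no signal reveals.

Let $q_\rho^*$ be obtained by mixing the comparator's policy with the uniform policy at rate $\rho$ in every state. Coupling the two trajectories gives $\|q_\rho^*-q^*\|_1\le2\rho H^2$. Lemma 7 gives $\Pi^\perp f_s(q^*-q^\circ)=0$. Hence $q_\rho^*$ is feasible.

Write $\Pi L_a=\sum_bM_b^\top y_{a,b}$, and let $C=A\max_{a,b}\|y_{a,b}\|_\infty$. By the first constraint, $q_t$ can be executed so that, at each visited state $s$, a coin of bias $\rho$ selects a uniformly random action $b$. When this happens and the signal is $\sigma$, set

$$\hat\ell_t(s,a)=\frac{C+Ay_{a,b}(\sigma)}{\rho\,q_t(s)}\quad\text{for all }a.$$

Otherwise set the estimates at $s$ to zero. They are nonnegative, with mean $C+\langle\Pi L_a,\lambda_{t,s}\rangle$ and second moment at most $4C^2/(\rho q_t(s))$.

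Replacing $\Pi L_a$ by $L_a$ costs at most $4\rho H^2\sqrt Y$ per episode, and replacing $q_\rho^*$ by $q^*$ costs at most $2\rho H^2$. By (15),

$$\mathbb E[\mathsf{Reg}_T]=O\Big(\frac{H\log(SA)}\eta+\frac{\eta ST}\rho+\rho H^2T\Big).$$

Take $\rho=H^{-1}(S\log(SA)/T)^{1/3}$ and $\eta=(\rho H)^2/S$. If this gives $\rho>1$, the bound $HT$ suffices.

**Actions that reveal their own losses.** Write $L_a=M_a^\top y_a$ and let $C=\max_a\|y_a\|_\infty$. As in Zimin and Neu (2013), run FTRL over $\Omega$ with

$$\hat\ell_t(s,a)=\frac{\mathbb I_t(s,a)\,(C+y_a(\sigma))}{q_t(s,a)}.$$

Then (15) gives $H\log(SA)/\eta+2\eta C^2SAT$, and optimizing $\eta$ proves the claim. ∎

### E.2 Proof of Theorem 6

In the second case every kernel gives a globally observable instance. The upper bounds thus follow from Proposition 5 and $\mathsf{Reg}_T\le HT$.

**Perturbation.** Choose an action $a$ and a vector $\xi\perp\mathbf 1$ with $\langle L_a,\xi\rangle=1$. This is possible because $\phi$ is not constant. In the second case, choose them so that $\xi\perp E_{\{a\}}$, and in the third case so that $\xi\perp E_{[A]}$. Fix another action $b$. Choose distributions $p^{\rm hi}$ and $p^{\rm lo}$ with $g=\phi(p^{\rm hi})-\phi(p^{\rm lo})\in(0,1]$, and set $H_0=16/g$.

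**States and transitions.** The initial state leads uniformly to one of

$$J=\lfloor(S-2)/(3(H-1))\rfloor=\Theta(S/H)$$

chains. Each chain begins with $k=\lfloor gH/16\rfloor$ gadgets of two layers each. A gadget has an entry state, followed by a left state and a right state.

- At the entry state, $a$ leads left and $b$ leads right.
- Playing $b$ at the left state or $a$ at the right state continues along the chain.
- Every other action at these three states is an *exit*. It leads to a path of penalty states, which is followed until the episode ends.

After its gadgets, each chain is a path with action-independent transitions. The construction uses at most $2J+1\le3J$ states per intermediate layer, and the remaining states are unreachable.

**Outcome distributions.** Penalty states have distribution $p^{\rm hi}$, and the final parts of the chains have $p^{\rm lo}$. Let $p^0$ be uniform on $[Y]$. The right state of gadget $i$ has distribution $p^0+\omega_i\varepsilon\xi$, where the signs $\omega_i$ are independent and uniform and $\varepsilon\le1$ is small enough to keep these distributions well inside the simplex. All other states have distribution $p^0$.

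The right route of gadget $i$ then costs $\omega_i\varepsilon$ more than the left route. At a gadget state, the optimal Q-value of an exit exceeds the optimal value by at least

$$g(H-1-2k)-2k\ge gH/2 .$$

**Regret decomposition.** Let $N_i^+$, $N_i^-$, and $B_i$ be the sums over episodes of the probabilities of going left, going right, and exiting in gadget $i$. Let $T'=T/J$. Then $N_i^++N_i^-\le T'$, and the deficit is at most the sum of the $B_j$ in the same chain. Therefore,

$$\mathsf{Reg}_T\ge\sum_i\Big(\varepsilon N_i^{-\omega_i}+\frac{gH}2B_i\Big)\ge\sum_i\Big(\varepsilon(T'-N_i^{\omega_i})+\frac{gH}4B_i\Big),$$

where the first inequality follows from the performance difference lemma and the second from $\varepsilon k\le gH/4$.

**Change of measure at one gadget.** Fix all signs except $\omega_i$, and let $\mathbb P_\pm$ be the two laws of the interaction. Since $N_i^++N_i^-\le T'$, the mean of the $i$-th summand is at least

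$$\frac{\varepsilon T'}2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)+\frac{gH}8\mathbb E_+[B_i]. \tag{16}$$

Only signals at the right state of gadget $i$ distinguish the two laws. In the second case, they do so only when the action is an exit. In the third case, they never do. Hence $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$ is at most $C\varepsilon^2T'$, $C\varepsilon^2\mathbb E_+[B_i]$, and $0$ in the three cases, where $C$ depends only on $G$.

There are $Jk=\Theta(S)$ gadgets, and $T'=\Theta(HT/S)$. Let $c_0>0$ be a sufficiently small constant.

1. In the first case, take $\varepsilon=c_0/\sqrt{T'}$. By Pinsker's inequality, (16) is $\Omega(\sqrt{T'})$. The total is $\Omega(\sqrt{HST})$.
2. In the second case, Pinsker's inequality shows that either $\mathrm{TV}\le1/2$ or $\mathbb E_+[B_i]\ge1/(2C\varepsilon^2)$. Thus (16) is $\Omega(\min\{\varepsilon T',H/\varepsilon^2\})$. Taking $\varepsilon=c_0(S/T)^{1/3}$ gives a total of $\Omega(HS^{1/3}T^{2/3})$.
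3. In the third case, take $\varepsilon=c_0$. The total is $\Omega(HT)$.

These bounds hold on average over the signs, and hence for some fixed choice of signs. ∎
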